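# Optimal Hop Counts for Static Multi-Path Circuits that Match Packet Switching under Independent Demands

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chou and Lin provision static optical circuits by a multi-path utility max-min allocation, where the utility of a commodity is the probability that its random demand is accepted. Such circuits bypass routers but give up statistical multiplexing. We determine how many circuits a route must chain together to recover it. We assume that demands are independent and splittable, that circuit bandwidths are arbitrary, and that every link of a large $N$-node network has capacity at least $N^\delta$ times the peak demand of a commodity. The goal is to give every commodity, on the same network, a $1-\epsilon$ fraction of its acceptance probability under any given clairvoyant packet-switching policy. For fixed small $\epsilon$, the worst-case number of hops needed is one for $\delta>2$ and two for $1<\delta<2$. In undirected networks it is $\Theta_\delta(\epsilon^{-k})$ for $1/(2^{k+1}-1)<\delta<1/(2^k-1)$, $k\ge1$, and so is independent of $N$ for every $\delta>0$. In directed networks it is polynomial in $N$ for every $\delta<1$. For explicitly listed demand distributions, an approximately max-min fair design meeting the upper bounds can be computed in expected polynomial time.**

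## I. Introduction

A backbone network can carry bursty traffic in two ways. Under packet switching, all commodities on a link share its capacity, but every router on a path processes every packet. Under static circuit switching, traffic passes intermediate nodes optically, but bandwidth reserved for an idle commodity is wasted.

Chou and Lin [1] choose static circuits by utility max-min fairness [3]. They take the distribution function of each commodity's demand as its utility function, so that utility equals acceptance probability. Their application is the COPLAR architecture [2], in which traffic that does not fit its own circuit is re-routed electronically over other circuits. Their experiments compare several ways of allocating circuits. The architecture itself rests on a different comparison: *how much electronic re-routing do static circuits need in order to serve every commodity as well as packet switching does?*

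Two requirements conflict here. A circuit is well utilized only if many commodities share it. Commodities with different endpoints can share a long circuit only by detouring to its ends, and detours use capacity that a fully loaded network does not have.

We answer the question for independent, splittable demands. Suppose that every link can hold $N^\delta$ peak demands and that each commodity may lose an $\epsilon$ fraction of its acceptance probability. Table I gives the number of circuits per route that is necessary and sufficient in the worst case.

**TABLE I.** Hops needed for fixed $\epsilon\le1/100$ and large $N$. Hidden constants depend only on $\delta$.

| Range of $\delta$ | Undirected | Directed |
|---|---|---|
| $\delta>2$ | $1$ | $1$ |
| $1<\delta<2$ | $2$ | $2$ |
| $1/3<\delta<1$ | $\Theta(1/\epsilon)$ | $N^{\Omega(1)}$ |
| $1/7<\delta<1/3$ | $\Theta(1/\epsilon^2)$ | $N^{\Omega(1)}$ |
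| $\frac1{2^{k+1}-1}<\delta<\frac1{2^k-1}$ | $\Theta(1/\epsilon^k)$ | $N^{\Omega(1)}$ |

Our contributions are as follows. First, we construct designs that attain the upper bounds. They use fixed splitting ratios, and each commodity decides from its own demand whether to send. Second, we show that a max-min fair target for these designs comes from the allocation problem of [1] with a different utility function. Finally, we prove the lower bounds. They hold even for the minimum utility, and even if re-routing may depend on all realized demands.

The results are asymptotic in $N$. They allow arbitrarily thin circuits, so wavelength granularity is not modeled. We do not determine the answer at the boundary values of $\delta$.

Section II discusses earlier work and Section III gives the model. Section IV states the main theorem. Section V constructs the designs, Section VI proves the lower bounds, and Section VII concludes.

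## II. Related Work

Trade-offs between hop count and link load were studied for virtual path layouts [4], where load counts the virtual paths on a link and random traffic plays no role. Logical topology design for optical networks has mostly been approached through integer programs and heuristics [5]. Effective bandwidths [6] and oblivious routing with random demands [7] concern multiplexing on physical links, without a limit on electronic hops. We know of no earlier bound on the hops that static circuits need in order to match packet switching within $1-\epsilon$.

The closest general results are low-step flow emulators [8]. They serve all demands at once, but with a constant number of hops their congestion overhead is polynomial in $N$. We use independence to remove this overhead.

Our techniques come largely from *hopsets*, which are added edges that give near-shortest paths with few hops. Elkin and Neiman [9] obtained constant hop counts. Huang and Pettie [10] showed that the Thorup–Zwick construction [11] gives $O(k/\epsilon)^k$ hops with $O(N^{1+1/(2^{k+1}-1)})$ edges. Abboud, Bodwin and Pettie [12] proved a matching lower bound. The thresholds in Table I are inherited from these works. We need a bound on total length rather than on the number of edges. Such bounds are known for tree and doubling metrics [13]. For general graphs we obtain one by running the argument of [10] on a hierarchy of nets. We then convert a guarantee on lengths into one on capacities, following Räcke [14], with the packing method of Garg and Könemann [15].

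Our hard networks follow the recursion of [12]. They start from a product graph of the kind used by Hesse [16] and by Kosowski, Uznański and Zuzic [17], so that every link is shared by many commodities. The edge-counting arguments in those papers do not apply to arbitrarily thin circuits, and we replace them by an argument about idle bandwidth.

## III. Background

The network $G=(V,E)$ is a simple graph with $N$ nodes, $M$ links and capacities $c_e$. In an undirected network the two directions of a link share its capacity. Commodity $i\in\{1,\dots,n\}$ has a source $s_i$ and a different sink $t_i$ reachable from it. Several commodities may have the same endpoints. The demands $D_i\in[0,1]$ are independent, with distribution functions $F_i$. We call $L=\min_e c_e$ the *multiplexing factor*.

### A. Multi-Path Allocation

***Definition** 1 (Feasible allocation):* $\mathcal P$ is the set of rate vectors $r\ge0$ that can be routed as a multi-commodity flow within the capacities.

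The set $\mathcal P$ is compact, convex and closed downward. Given link lengths $w\ge0$, write $w(C)$ for the length of a path $C$ and $w(E)=\sum_e w_e$. Every $r\in\mathcal P$ satisfies

$$\sum_i r_i\,\mathrm{dist}_w(s_i,t_i)\le w\cdot c. \tag{1}$$

### B. Circuits and Policies

***Definition** 2 (Design):* A *circuit* is a simple path with a bandwidth. A *plan* is a finite collection of circuits whose bandwidths sum to at most $c_e$ on each link $e$. A *route* is a sequence of circuits, each used from end to end, that forms a walk. Each of these circuits is one *hop*.

A *policy* observes all demands, may use randomness, and accepts some commodities. It splits the full demand of each accepted commodity over routes from $s_i$ to $t_i$, without exceeding any circuit's bandwidth. An *$h$-hop design* is a plan with a policy whose routes have at most $h$ hops.

The plan is fixed before the demands are seen. In an $h$-hop design, traffic meets at most $h-1$ intermediate routers. The *utility* $\mu_i$ of commodity $i$ is the probability that it is accepted. An allocation $r$ of [1] is a one-hop design with $\mu_i=F_i(r_i)$.

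***Definition** 3 (Packet switching):* Packet switching is the plan with one circuit of bandwidth $c_e$ on each link $e$ and no limit on hops. $\mathcal U$ is the set of utility vectors of its policies.

### C. Utility Functions

Let $F_i^{-1}$ be the quantile function, and define

$$\psi_i(u)=\int_0^uF_i^{-1}(v)\,dv,\qquad \mathcal U^+=\{\mu\in[0,1]^n:(\psi_i(\mu_i))_i\in\mathcal P\}.$$

Each $\psi_i$ is convex and nondecreasing, with $\psi_i(0)=0$. The next lemma is the usual relaxation of a stochastic allocation problem to its expectation.

*Lemma 1:* $\mathcal U\subseteq\mathcal U^+$.

*Proof:* The accepted demands lie in $\mathcal P$ in every outcome, so their expectation does too. Among events of probability $\mu_i$, the lower tail of $D_i$ carries the least expected demand, namely $\psi_i(\mu_i)$. The claim follows because $\mathcal P$ is closed downward. ■

## IV. Matching Packet Switching with Few Hops

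### A. Motivation

Take two stars with $m$ leaves each and links of capacity $m^2$. Join their centers by a link of capacity $(1+\epsilon)m^2/4$, where $\epsilon\le1/100$. Each pair of a left leaf and a right leaf is a commodity, with demand $1$ with probability $1/4$ and demand $0$ otherwise. Here $L=\Theta(N^2)$, and packet switching accepts all commodities with probability $1-o(1)$.

In a one-hop design, an active commodity can be accepted only if the circuits between its own endpoints have total bandwidth at least $1$. This holds for at most $(1+\epsilon)m^2/4$ commodities. The average utility is therefore at most $3/4+(1+\epsilon)/16<1-2\epsilon$. The same is true if all links are directed from left to right.

Two hops remove the loss. Give each left leaf a circuit of bandwidth $(1+\epsilon)m/4$ to the right center, and continue over one-link circuits. Each long circuit now pools $m$ demands, and with probability $1-o(1)$ none overflows. No detour was needed because all paths meet. In a general network they do not.

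### B. Definitions

***Definition** 4 (Hop requirement):* An instance is *$(h,\epsilon)$-matchable* if for every $\mu\in\mathcal U$ some $h$-hop design gives each commodity $i$ utility at least $(1-\epsilon)\mu_i$.

$H(\delta,\epsilon)$ is the least $h$ such that, for all sufficiently large $N$, every undirected $N$-node instance with $L\ge N^\delta$ is $(h,\epsilon)$-matchable. $\vec H(\delta,\epsilon)$ is defined in the same way for directed instances.

*Theorem 1:* Let $0<\epsilon\le1/100$. For independent demands in the model of Section III:

1. If $\delta>2$, then $H=\vec H=1$.
2. If $1<\delta<2$, then $H=\vec H=2$.
3. If $1/(2^{k+1}-1)<\delta<1/(2^k-1)$ for an integer $k\ge1$, then $H=\Theta_\delta(\epsilon^{-k})$.
4. If $0<\delta<1$, then $\vec H=\infty$. For some $\gamma=\gamma(\delta)>0$ and infinitely many $N$, there are directed instances with $L\ge N^\delta$ that are not $(N^\gamma,\epsilon)$-matchable.

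The example above proves the lower bound in part 2. The other bounds are proved in the next two sections.

## V. Optimal Circuit Designs

### A. Light Shortcuts

Every circuit needs a safety margin on all of its links, however little traffic it carries. If links have prices $w$, the cost of these margins is proportional to the total length of the circuits. This suggests the following definition.

***Definition** 5 (Shortcuts):* $G$ has *$(h,\eta,\rho)$-shortcuts* if for all positive lengths $w$ there is a set $T$ of at most $N^2$ simple paths with two properties. First, $\sum_{C\in T}w(C)\le\rho\,w(E)$. Second, whenever $t$ is reachable from $s$, there is a route over $T$ from $s$ to $t$ with at most $h$ hops and length at most $(1+\eta)\,\mathrm{dist}_w(s,t)$.

By deleting closed portions, we may assume that no route uses a path of $T$ twice.

*Lemma 2:* Every network has $(1,0,N^2)$-shortcuts and $(2,0,O(N\log^2N))$-shortcuts. Now let $k,g\ge1$ be integers, $0<\eta\le1$ and $N\ge2^g$. Put $\kappa=\lceil16k/\eta\rceil$ and $\nu=1/(2^{k+1}-1)$. Every undirected network has $(h,\eta,\rho)$-shortcuts with

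$$h=(2g+2)(\kappa+1)^k,\qquad \rho=O\big(gk\kappa^k\eta^{-1}N^{\nu+2/g}\big).$$

In all three cases $T$ can be found in expected polynomial time.

*Proof:* See the appendix. ■

### B. HOP_PLAN

The algorithm HOP_PLAN takes a target $\mu\in\mathcal U^+$ and $\epsilon\in(0,1)$. It uses the parameters

$$\eta=\epsilon/6,\qquad Z=\lceil\eta^{-2}\ln(2M)\rceil,\qquad \lambda=1+\Big\lceil\frac2\eta\ln\frac{M(Z+1)N^2}{\eta}\Big\rceil .$$

Note that $\lambda=O(\epsilon^{-1}\log(N/\epsilon))$.

**Step 1:** Fix the admission rule. Write $D_i=F_i^{-1}(U_i)$ with $U_i$ uniform on $[0,1]$. Commodity $i$ can generate $U_i$ from $D_i$ and private randomness. It is *admitted* if $U_i\le(1-5\eta)\mu_i$. Let $X_i=D_i$ if it is admitted and $X_i=0$ otherwise. By convexity,

$$x_i:=\mathbb E X_i=\psi_i((1-5\eta)\mu_i)\le(1-5\eta)\,\psi_i(\mu_i). \tag{2}$$

**Step 2:** Generate shortcut systems. Start with $w_e=1/c_e$ and $z_e=0$. Repeat the following for rounds $j=1,2,\dots$ until some $z_e\ge Z$.

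- Find shortcuts $T_j$ for the current $w$, and one route over $T_j$ for each commodity.
- For $C\in T_j$, set $b^j_C=\lambda+(1+\eta)\sum x_i$, where the sum is over the commodities whose route uses $C$.
- Set $a^j_e=\sum_{C\in T_j,\,C\ni e}b^j_C$ and $\tau_j=\min_e c_e/a^j_e$.
- For every link, add $\tau_ja^j_e/c_e$ to $z_e$ and multiply $w_e$ by $1+\eta\tau_ja^j_e/c_e$.

**Step 3:** Combine the systems. Let $\tau=\sum_j\tau_j$ and $p_j=\tau_j/\tau$. For each $j$ and each $C\in T_j$, create a circuit of bandwidth $p_jb^j_C$. An admitted commodity offers the fraction $p_j$ of its demand to its route in $T_j$. It is accepted unless one of its circuits is offered more than its bandwidth.

*Theorem 2:* Suppose that $G$ has $(h,\eta,\rho)$-shortcuts and $L\ge\rho\lambda/\eta$. For every $\mu\in\mathcal U^+$, HOP_PLAN stops within $M(Z+1)$ rounds. It returns an $h$-hop design in which each commodity $i$ has utility at least $(1-\epsilon)\mu_i$.

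*Proof:* Each round raises some $z_e$ by exactly $1$ and none by more. All $z_e$ end below $Z+1$, which bounds the number of rounds.

We next show that the plan fits the capacities. Since $w(E)\le w\cdot c/L$, inequalities (1) and (2) give, in every round,

$$\begin{aligned}w\cdot a^j=\sum_{C\in T_j}b^j_C\,w(C)&\le(1+\eta)^2\sum_ix_i\,\mathrm{dist}_w(s_i,t_i)+\lambda\rho\,w(E)\\&\le\big[(1+\eta)^2(1-5\eta)+\eta\big]\,w\cdot c\le(1-2\eta)\,w\cdot c .\end{aligned}$$

Thus $w\cdot c$, which starts at $M$, grows in round $j$ by a factor of at most $\exp(\eta(1-2\eta)\tau_j)$. Also $w_ec_e\ge(1+\eta)^{z_e}$ throughout, because $1+\eta y\ge(1+\eta)^y$ for $y\in[0,1]$. The final value $z=\max_ez_e\ge Z$ therefore satisfies

$$\eta(1-\eta)z\le z\ln(1+\eta)\le\ln M+\eta(1-2\eta)\tau\le\eta^2z+\eta(1-2\eta)\tau .$$

Hence $z\le\tau$. The plan reserves $\sum_jp_ja^j_e=c_ez_e/\tau\le c_e$ on link $e$, as required.

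Finally, fix a commodity $i$ and a circuit $C\in T_j$ on its route. Let $Y$ be the sum of $X_{i'}$ over the other commodities that use this circuit. The factor $p_j$ multiplies both the traffic and the bandwidth, so an overflow implies $Y>(1+\eta)\mathbb EY+\lambda-1$. By independence, $\mathbb E(1+\eta)^Y\le e^{\eta\mathbb EY}$. Markov's inequality and $(1+\eta)\ln(1+\eta)\ge\eta$ bound the probability of this event by

$$(1+\eta)^{-(\lambda-1)}\le\frac{\eta}{M(Z+1)N^2}.$$

The variable $Y$ is independent of $U_i$, and there are at most $M(Z+1)N^2$ circuits. So an admitted commodity is accepted with probability at least $1-\eta$. Its utility is at least $(1-\eta)(1-5\eta)\mu_i\ge(1-\epsilon)\mu_i$. ■

The upper bounds in Theorem 1 now follow from Lemmas 1 and 2. For $\delta>2$ and $\delta>1$, use the one-hop and two-hop shortcuts. For $\delta>\nu$, choose $g$ with $\nu+2/g<\delta$, which gives $h=O_\delta(\epsilon^{-k})$. In each case $\rho\lambda/\eta\le N^\delta$ for large $N$.

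It remains to choose a fair target. We compare utility vectors by sorting them increasingly and then using the lexicographic order.

*Corollary 1:* Suppose that each $D_i$ is given by a finite list of rational values and probabilities, and that the hypothesis of Theorem 2 holds with shortcuts from Lemma 2. In expected polynomial time in the input size and $1/\epsilon$, one can compute an $h$-hop design whose utility vector is lexicographically at least $(1-\epsilon)\mu$ for every $\mu\in\mathcal U$.

*Proof:* Each $\psi_i$ is convex and piecewise linear, so $\mathcal U^+$ has a linear description of polynomial size. Its lexicographic maximum $\mu^+$ is found by the standard sequence of linear programs [18]. By Lemma 1, $\mu^+$ is lexicographically at least every $\mu\in\mathcal U$. Run HOP_PLAN on $\mu^+$. ■

The vector $\mu^+$ is the solution of the multi-path utility max-min problem of [1] for the utility functions $\phi_i(r)=\max\{u\le1:\psi_i(u)\le r\}$. In other words, once circuits are shared, the quantile $F_i^{-1}$ used in [1] should be replaced by its integral.

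## VI. Lower Bounds

### A. A Family of Layered Networks

We use Behrend's construction [19].

*Lemma 3:* For every $\zeta>0$ there is a constant $C$ with the following property. For all integers $\ell,J\ge1$, some abelian group of order at most $C\ell^CJ^{1+\zeta}$ has a $J$-element subset $A$ in which

$$a_1+\dots+a_\ell=\ell a,\quad a,a_1,\dots,a_\ell\in A\quad\Longrightarrow\quad a_1=\dots=a_\ell=a. \tag{3}$$

*Proof:* Choose an integer $m\ge3$ with $2/(m-2)\le\zeta$, and let $t=\lceil(mJ)^{1/(m-2)}\rceil$. Some sphere around the origin contains at least $t^m/(mt^2)\ge J$ points of $\{0,\dots,t-1\}^m$. Regard $J$ of them as elements of $\mathbb Z_{\ell t}^m$. Sums of $\ell$ such points do not wrap around, so (3) follows from the strict convexity of the ball. ■

Fix $\zeta,\ell,J$ and an integer $d\ge2$. We build undirected graphs $G_1,G_2,\dots$. Every node has a *height*, and the length of a link is the height difference of its ends. The graph $G_i$ has $I_i$ *inputs* at height $0$ and $I_i$ *outputs* at height $\Lambda_i$. It also has a family of rising *main paths* from inputs to outputs.

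**The graph $G_1$.** Take a group $\Gamma$ and a set $A$ of size $J$ from Lemma 3. The nodes are the pairs $(j,x)$ with $0\le j\le\ell d$ and $x\in\Gamma^d$. The height of $(j,x)$ is $j$, and $\Lambda_1=\ell d$. For each $a\in A$, a link joins $(j,x)$ to $(j+1,x')$, where $x'$ is obtained by adding $a$ to coordinate $(j\bmod d)+1$ of $x$.

For each input and each $(a_1,\dots,a_d)\in A^d$, there is a main path that always adds $a_m$ to coordinate $m$. Cut it into $\ell$ consecutive pieces of $d$ links, called its *signatures*. A signature determines its main path. Every link lies on $J^{d-1}$ main paths, and every input and output lies on $J^d$.

**The graph $G_i$ for $i\ge2$.** Take a new group $\Gamma$ and a set $A$ of size $I_{i-1}$ from Lemma 3. Label the inputs of $G_{i-1}$ bijectively by $A$, and do the same for its outputs. Create *sites* $(j,x)$ with $0\le j\le2\ell$ and $x\in\Gamma^2$. The sites with $j=0$ and $j=2\ell$ are single nodes, and they are the new inputs and outputs. Every other site is a copy of $G_{i-1}$ occupying the heights from $(2j-1)\Lambda_{i-1}$ to $2j\Lambda_{i-1}$. The copy is upright for odd $j$ and upside down for even $j$. We set $\Lambda_i=(4\ell-1)\Lambda_{i-1}$.

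Sites are joined by *connectors* of length $\Lambda_{i-1}$.

- For odd $j$ and $a\in A$, a connector joins $(j-1,x)$ to $(j,x+(a,0))$. It attaches to the input labeled $a$ at each end.
- For even $j$ and $b\in A$, a connector joins $(j-1,x)$ to $(j,x+(0,b))$. It attaches to the output labeled $b$ at each end.

At a single-node site, the connector attaches to that node.

Let $P$ be a main path of $G_{i-1}$ from input $a$ to output $b$. For each new input, $G_i$ has a main path that takes connectors labeled $a,b,a,b,\dots$ and crosses each of the $2\ell-1$ copies on its way along $P$. Its signatures are those of these copies of $P$.

Each main path inside a copy extends to exactly one main path of $G_i$, because its site and its labels determine the starting input. A connector lies on as many main paths as the input or output of $G_{i-1}$ with its label. Each new input or output lies on as many main paths as $G_{i-1}$ has. By induction, $G_k$ has the following properties.

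- Each link $e$ lies on $n_e\ge J^{d-1}$ main paths.
- Each main path has $S=\ell(2\ell-1)^{k-1}\ge\ell^k$ signatures. They have disjoint nonempty interiors and partition the *base links* of the path, meaning its links in copies of $G_1$.
- Each signature belongs to exactly one main path.

For the size, we have $I_1\le(C\ell^CJ^{1+\zeta})^d$ and $I_i\le(C\ell^CI_{i-1}^{1+\zeta})^2$. Also $|V(G_1)|=(\ell d+1)I_1$ and $|V(G_i)|\le(2\ell+1)I_i|V(G_{i-1})|$. Hence, for a constant $C'$ depending only on $d,k,\zeta$, the number of nodes of $G_k$ is

$$N\le(2\ell)^{C'}J^{\,d(2^k-1)(1+\zeta)^k}. \tag{4}$$

A walk from an input to an output of $G_k$ has length $\Lambda_k+2\beta$, where $\beta$ is the total length of its downward steps. The next lemma says that a nearly shortest walk must keep most signatures.

*Lemma 4:* Consider a walk between the ends of a main path $P$ of $G_k$, with downward length $\beta$. The fraction of the signatures of $P$ that do not occur in it as consecutive subwalks, in either direction, is at most $3^{k-1}\ell d\,\beta/\Lambda_k$.

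*Proof:* For $k=1$ the bound equals $\beta$, so only $\beta=0$ needs an argument. In that case (3), applied in each coordinate, shows that the walk is $P$.

Let $k\ge2$. If the walk descends a connector between two sites of $G_k$, then $\beta\ge\Lambda_{k-1}$, and the bound is at least $6\ell/(4\ell-1)>1$. Otherwise the walk takes exactly one such connector for each $j$. By (3), these are the connectors of $P$. In each of the $2\ell-1$ copies, the walk therefore joins the two ends of the part of $P$ in that copy. Apply the induction hypothesis in each copy, reversing the subwalk if the copy is upside down. The missing fraction is at most

$$\frac{3^{k-2}\ell d\,\beta}{(2\ell-1)\Lambda_{k-1}}=\frac{4\ell-1}{2\ell-1}\cdot\frac{3^{k-2}\ell d\,\beta}{\Lambda_k}\le\frac{3^{k-1}\ell d\,\beta}{\Lambda_k}.\qquad■$$

### B. Setup

Let $0<\delta<1/(2^k-1)$ and $\epsilon\le1/100$. Choose $d\ge2$ and $\zeta>0$ such that

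$$\delta d(2^k-1)(1+\zeta)^k<d-1.$$

On $G_k$, create one commodity between the ends of each main path. Its demand is $1$ with probability $1/4$ and $0$ otherwise. Set $c_e=(1+\epsilon)n_e/4$.

By (4), there is $\gamma_0>0$ such that $L\ge J^{d-1}/4\ge N^\delta$ whenever $\ell\le J^{\gamma_0}$ and $J$ is large. If all demands follow their main paths, the Chernoff bound shows that some link overflows with probability at most $M\exp(-\epsilon^2J^{d-1}/12)=o(1)$. So packet switching gives every commodity utility at least $1-\epsilon$. If the instance is $(h,\epsilon)$-matchable, some $h$-hop design therefore gives every commodity utility at least $1-2\epsilon$.

### C. Counting Hops

*Theorem 3:* Suppose that $3^{k-1}\ell d\,\epsilon\le1/12$. In the instance above, every $h$-hop design with average utility at least $1-2\epsilon$ has $h>\ell^k/4$. If $k=1$ and all links are directed upward, this holds for every $\ell$.

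*Proof:* Let $f$ be the expected traffic on each route, viewed as a measure on pairs of a commodity and a route. Its total mass $|f|$ satisfies

$$n(1/4-2\epsilon)\le|f|\le n/4.$$

Consider a route together with the main path $P$ of its commodity. Each of the $S$ signatures of $P$ is of one of three kinds.

- *Missing:* it does not occur in the walk.
- *Bypassed:* it is contained in a single circuit of the route.
- *Switched:* it is neither missing nor bypassed.

The route changes circuits at an interior node of each switched signature. So it has at most $h-1$ of them. We bound the other two kinds on average.

*Missing signatures.* The sum over links of capacity times length is $(1+\epsilon)n\Lambda_k/4$. It is at least $\int(\Lambda_k+2\beta)\,df$. Hence $\int\beta\,df\le\frac98\epsilon n\Lambda_k$. By Lemma 4, the integral of the number of missing signatures is at most

$$\tfrac98\,3^{k-1}\ell d\,\epsilon\,nS\le\tfrac3{32}\,nS.$$

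In the directed case $\beta=0$, and nothing is missing.

*Bypassed signatures.* Let $b(\sigma)$ be the total bandwidth of the circuits that contain the signature $\sigma$. The position of a base link in $G_1$ fixes how far a signature extends beyond each of its two ends. Distinct signatures contained in one simple path are therefore link-disjoint. Summing the capacity constraints over the base links gives

$$d\sum_\sigma b(\sigma)\le\sum_{e\text{ base}}c_e=\frac{(1+\epsilon)\,nSd}{4}.$$

Only one commodity has $\sigma$ on its main path. That commodity is active with probability $1/4$, and it can then send at most $b(\sigma)$ over circuits containing $\sigma$. So the integral of the number of bypassed signatures is at most $\frac14\sum_\sigma b(\sigma)\le(1+\epsilon)nS/16$.

Combining the three bounds,

$$\frac{(h-1)n}4\ge(h-1)|f|\ge nS\Big(\frac14-2\epsilon-\frac3{32}-\frac{1+\epsilon}{16}\Big)\ge\frac{nS}{16}.$$

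Thus $h-1\ge S/4\ge\ell^k/4$. ■

We can now finish the proof of Theorem 1. For part 3, take $\ell=\lfloor1/(4\cdot3^kd\epsilon)\rfloor$ and let $J\to\infty$. This gives $H=\Omega_\delta(\epsilon^{-k})$. If $\ell=0$, then $\epsilon^{-k}$ is bounded in terms of $\delta$, and $H\ge1$ suffices. For part 4, take the directed graph $G_1$ with $\ell=\lfloor J^{\gamma_0}\rfloor$. By (4), $N$ is polynomial in $J$, so $\ell/4\ge N^\gamma$ for some $\gamma>0$ and all large $J$. ■

The independence assumption cannot simply be dropped. Replace each commodity above by $m$ perfectly correlated commodities of size $1/m$. This multiplies the ratio of capacity to peak demand by $m$. The proof of Theorem 3 uses only traffic volumes and is unchanged. With arbitrary correlation, these lower bounds therefore hold for every $k$, however large $\delta$ is.

## VII. Conclusion

For independent, splittable demands in large networks, we determined how many circuit hops are needed to match packet switching for every commodity, away from the boundary values of $\delta$. In the worst case, direct circuits as in [1] need a multiplexing factor of about $N^2$. One electronic re-routing step lowers this to about $N$. In undirected networks, any polynomial multiplexing factor suffices with a hop count that does not grow with the network. In directed networks this fails for every exponent below one.

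Our designs split each demand over many thin circuits. It is open whether the same hop counts can be reached when each circuit is a whole wavelength and each commodity uses one route. The exact exponent of $N$ in the directed case is also open.

## Appendix

**Proof of Lemma 2.** Write $W=w(E)$, which bounds every finite distance. Fix one shortest path for each pair of nodes. To *connect* a pair means to put this path in $T$, so $|T|\le N^2$. Connecting all pairs gives $(1,0,N^2)$-shortcuts.

*Two hops.* Connect all pairs at distance at most $W/N^2$, at total length at most $W$. For each $R=W/2^j$ with $1\le j\le\lceil2\log_2N\rceil$, consider the fixed paths with length in $(R,2R]$. Each holds more than a fraction $R/W$ of the total link length. A greedy choice therefore finds $O((W/R)\log N)$ links that meet them all.

Call one end of each chosen link a hub. Connect every hub to and from all nodes within distance $2R$. Each of these paths now has an equally short route of at most two hops. The length added for one value of $R$ is $O(NW\log N)$, which gives the claim.

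*Undirected networks.* We treat each component separately, using $N$ only as an upper bound on its size. So assume that $G$ is connected. Put

$$B=N^{2/g}\ge2,\quad Q=16\kappa^k/\eta,\quad R_j=WB^j/N^2,\quad \Delta_j=R_{j-1}/Q.$$

Then $R_g=W$. Let $Y_0=V$. For $1\le j\le g$, let $Y_j$ be a maximal set of nodes at pairwise distances greater than $\Delta_j$. We have

$$|Y_j|\le2W/\Delta_j. \tag{5}$$

This is clear if $|Y_j|=1$. Otherwise view the links as intervals. The balls of radius $\Delta_j/2$ around the points of $Y_j$ are disjoint, and each contains length at least $\Delta_j/2$.

On each $Y_j$ with $j\ge1$ we build the Thorup–Zwick graph [11]. Let $V_0=Y_j$ and $V_{k+1}=\emptyset$. For $0\le i<k$, put each point of $V_i$ into $V_{i+1}$ independently with probability $N^{-2^i\nu}$. For $0\le i\le k$, *join* each $a\in V_i$ to a nearest point of $V_{i+1}$ and to all points of $V_i$ that are strictly closer. If $V_{i+1}$ is empty, join $a$ to all of $V_i$. We count a point as joined to itself. Then:

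> (∗) For $a,b\in V_i$, either $a$ is joined to $b$, or $a$ is joined to a point of $V_{i+1}$ at distance at most $\mathrm{dist}(a,b)$.

We have $\mathbb E|V_i|=|Y_j|N^{-(2^i-1)\nu}$. For $i<k$, each point of $V_i$ makes at most $N^{2^i\nu}$ joins in expectation. The expected number of pairs of distinct points in $V_k$ is at most $|Y_j|^2N^{-2(2^k-1)\nu}\le|Y_j|N^\nu$. After an expected constant number of trials, the graph therefore has at most $2(k+1)|Y_j|N^\nu$ edges.

Now connect the following pairs.

1. The two ends of every link, and every pair at distance at most $R_0$. The total length is at most $2W$.
2. Each point of $Y_{j-1}$ and a nearest point of $Y_j$, for $1\le j\le g$. These are within distance $\Delta_j$. The total length is at most $N\Delta_1\le W$ for $j=1$, and at most $2BW$ for each other $j$ by (5).
3. Each pair joined in the graph on $Y_j$ whose distance is at most $2R_j$. By (5), the total length is at most $8(k+1)N^\nu BQW$ for each $j$.

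These lengths sum to the stated bound $\rho W$.

It remains to find a route for a pair $s,t$ with $R_{j-1}<\mathrm{dist}(s,t)\le R_j$. We use the graph on $Y_j$ and ignore the length limit in item 3 for now. By item 2, every node can *climb* to $Y_j$ with at most $g$ hops and length at most $\Delta_1+\dots+\Delta_j\le2\Delta_j$. For $0\le i\le k$, put

$$\theta_i=\kappa^{i-k}\mathrm{dist}(s,t),\quad \eta_i=\frac\eta2+\frac{8i}\kappa\le\eta,\quad h_i=(2g+2)(\kappa+1)^i-1.$$

Then $8\Delta_j\le\eta_0\theta_0$ and $h_i=(\kappa+1)h_{i-1}+\kappa$. The following claim and its induction are adapted from [10].

*Claim.* If $\mathrm{dist}(u,v)\le\theta_i$, then at least one of the following holds.

- (A) There is a route from $u$ to $v$ with at most $h_i$ hops and length at most $\mathrm{dist}(u,v)+\eta_i\theta_i$.
- (B) There is a route from $u$ to $V_{i+1}$ with at most $h_i$ hops and length at most $2\theta_i$.

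For $i=0$, climb from $u$ to $a$ and from $v$ to $b$. Then $\mathrm{dist}(a,b)\le\mathrm{dist}(u,v)+4\Delta_j$. If $a$ is joined to $b$, we get (A), with excess length at most $8\Delta_j$. Otherwise (∗) gives (B), with length at most $\theta_0+6\Delta_j$.

For $i\ge1$, cut a shortest path from $u$ to $v$ greedily into maximal segments of length at most $\theta_{i-1}$, separated by single links. A segment may be a single node. Each segment together with the next link is longer than $\theta_i/\kappa$, so there are at most $\kappa$ segments. Each separating link costs one hop, by item 1.

Call a segment *good* if its ends satisfy (A) at level $i-1$. The routes for the good segments have total excess length at most $\eta_{i-1}\theta_i$. So (A) holds at level $i$ if all segments are good.

Otherwise let $u'$ be the first node of the first bad segment, and let $v'$ be the last node of the last bad segment. By (B) at level $i-1$, they reach points $a,b\in V_i$, each with at most $h_{i-1}$ hops and length at most $2\theta_{i-1}$. Hence $\mathrm{dist}(a,b)\le\mathrm{dist}(u',v')+4\theta_{i-1}$.

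If $a$ is joined to $b$, take the route $u\to u'\to a\to b\to v'\to v$. It has at most

$$(\kappa-1)h_{i-1}+(\kappa-1)+2h_{i-1}+1=h_i$$

hops, and its excess length is at most $\eta_{i-1}\theta_i+8\theta_{i-1}=\eta_i\theta_i$. This gives (A).

If $a$ is not joined to $b$, take the route $u\to u'\to a$ and continue to $V_{i+1}$ by (∗). It has at most $h_i$ hops and length at most $\mathrm{dist}(u,v')+\eta_{i-1}\theta_i+6\theta_{i-1}\le2\theta_i$. This gives (B) and proves the claim.

At level $k$, alternative (B) is impossible. So $s$ and $t$ have a route with at most $h_k<h$ hops and length at most $(1+\eta)\,\mathrm{dist}(s,t)\le2R_j$. Each of its hops therefore respects the limit in item 3 and belongs to $T$. ■

## References

[1] J. Chou and B. Lin. Optimal multi-path routing and bandwidth allocation under utility max-min fairness. In *IEEE IWQoS*, 2009.

[2] J. Chou and B. Lin. Coarse optical circuit switching by default, rerouting over circuits for adaptation. *Journal of Optical Networking*, 2009.

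[3] Z. Cao and E. W. Zegura. Utility max-min: An application-oriented bandwidth allocation scheme. In *IEEE INFOCOM*, 1999.

[4] O. Gerstel, I. Cidon, and S. Zaks. The layout of virtual paths in ATM networks. *IEEE/ACM Transactions on Networking*, 1996.

[5] R. Ramaswami and K. N. Sivarajan. Design of logical topologies for wavelength-routed optical networks. *IEEE Journal on Selected Areas in Communications*, 1996.

[6] F. P. Kelly. Effective bandwidths at multi-class queues. *Queueing Systems*, 1991.

[7] M. Hajiaghayi, J. H. Kim, T. Leighton, and H. Räcke. Oblivious routing in directed graphs with random demands. In *ACM STOC*, 2005.

[8] B. Haeupler, D. E. Hershkowitz, J. Li, A. Roeyskoe, and T. Saranurak. Low-step multi-commodity flow emulators. In *ACM STOC*, 2024.

[9] M. Elkin and O. Neiman. Hopsets with constant hopbound, and applications to approximate shortest paths. In *IEEE FOCS*, 2016.

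[10] S.-E. Huang and S. Pettie. Thorup-Zwick emulators are universally optimal hopsets. arXiv:1705.00327, 2017.

[11] M. Thorup and U. Zwick. Spanners and emulators with sublinear distance errors. In *ACM-SIAM SODA*, 2006.

[12] A. Abboud, G. Bodwin, and S. Pettie. A hierarchy of lower bounds for sublinear additive spanners. In *ACM-SIAM SODA*, 2017.

[13] S. Bhore and L. Milenković. Light spanners with small hop-diameter. arXiv:2505.04536, 2025.

[14] H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. In *ACM STOC*, 2008.

[15] N. Garg and J. Könemann. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. *SIAM Journal on Computing*, 2007.

[16] W. Hesse. Directed graphs requiring large numbers of shortcuts. In *ACM-SIAM SODA*, 2003.

[17] A. Kosowski, P. Uznański, and G. Zuzic. Hardness of exact distance queries in sparse graphs through hub labeling. In *ACM PODC*, 2019.

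[18] D. Nace and M. Pióro. Max-min fairness and its applications to routing and load-balancing in communication networks: A tutorial. *IEEE Communications Surveys & Tutorials*, 2008.

[19] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences*, 1946.
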